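\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{Thm}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Pro}{Proposition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\title{\bfseries Calibration Requirements of Smoothed and Score-Ordered Conformal Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
To detect $k$ sparse alternatives among $m$ tests at level $\alpha$, the conformal Benjamini--Hochberg (BH) procedure needs $n\approx m/(\alpha k)$ calibration scores, even when the alternatives are perfectly separated from the nulls. We determine how much of this requirement randomization or score order can remove. We assume distinct scores and require false discovery rate control under joint exchangeability. The goal is to find a fraction $\rho$ of the separated alternatives with probability $\beta$, whenever there are at least $k$ of them. For arbitrarily randomized procedures that see the test scores only through conformal $p$-values, we find the largest possible $\beta$ exactly, for all $n,m,k,\alpha$. When $\rho=1$, the same value is optimal among all procedures. As $\alpha$, $k/m$, and $n/m$ tend to zero, the calibration size required by such $p$-value procedures is $\beta m/(\alpha k)$. Smoothed BH attains it once its lowest rank cell is rejected as a whole. Knowing the number of alternatives multiplies the requirement by $(1-\beta)^{(1-\beta)/\beta}$. For monotone procedures that reject the largest scores, the requirement in the same limit is $\beta\Lambda(\rho)m/(\alpha k)$, where the variational constant $\Lambda(\rho)$ runs from $1/e$ to $1$ and $1-\Lambda(\rho)\sim(1.950\ldots)\sqrt{1-\rho}$. In this limit, neither class improves the BH constant at full power.
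\end{abstract}

\section{Introduction}
A multiple testing procedure selects a set $\cR$ from $m$ hypotheses, of which those in $\cH_0$ are true nulls. With $R=|\cR|$ and $V=|\cR\cap\cH_0|$, its false discovery proportion and false discovery rate are
\[
 \FDP=\frac{V}{R\vee1},\qquad \FDR=\EE[\FDP].
\]
The procedure of \citet{bh} (BH) rejects the $r$ smallest $p$-values, where $r$ is the largest rank with $p_{(r)}\le\alpha r/m$. In conformal testing, each test score $S_j$ is compared with $n$ calibration scores through
\[
 P_j=\delta\Bigl(1+\sum_{i=1}^n\ind\{C_i\ge S_j\}\Bigr),\qquad\delta=\frac1{n+1}.
\]
Under exchangeability, BH applied to these values has FDR at most $\pi_0\alpha$, where $\pi_0=|\cH_0|/m$ \citep{mr,bates}.

Because $P_j\ge\delta$, a nonempty BH rejection set has at least $m\delta/\alpha$ members. \citet{mr} show that, up to constants, the power boundary of BH for $k$ detectable alternatives is $n\approx m/(\alpha k)$, and their simulations suggest the constant one. Their lower bound for arbitrary procedures concerns the order $n\asymp m$. \citet{choi} sharpens the bound for BH, and \citet{hp} study related resolution limits. In competition testing, \citet{rk} give conditions under which the analogous additive correction cannot be lowered within one family of thresholds.

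Smoothing removes the floor $\delta$. \citet{df} prove that independent smoothing keeps the $\pi_0\alpha$ bound, and they compute the probability of \emph{ignition}, meaning that smoothing adds rejections. They also show that allocating the auxiliary uniforms in score order destroys FDR control. From moment identities and single-test experiments, they conclude that their randomization is not a general replacement for calibration data. This leaves the possibility that another smoothing rule, or a valid use of score order, could be one.

We give matching upper and lower bounds for two classes that extend their two allocation rules. The first class contains every randomized function of the conformal $p$-values. The second contains every procedure that rejects the largest scores and whose rejection count does not fall when test scores rise. The task is to find, with probability $\beta$, a fraction $\rho$ of perfectly separated alternatives. Table~\ref{tab:main} gives the resulting constants. Its second and third rows come from an exact finite-sample formula. The last row rests on a least favorable model with alternating layers of nulls and alternatives. To our knowledge, sharp constants were not previously available for either class.

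\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Procedures & Number of alternatives & Critical value of $\alpha nk/m$\\
\midrule
Ordinary or smoothed BH & at least $k$ & $1$\\
All procedures, when $\rho=1$ & at least $k$ & $\beta$\\
$p$-value procedures & at least $k$ & $\beta$\\
$p$-value procedures & exactly $k$ & $\beta(1-\beta)^{(1-\beta)/\beta}$\\
Monotone procedures & at least $k$ & $\beta\Lambda(\rho)$\\
\bottomrule
\end{tabular}
\caption{Calibration needed to find a fraction $\rho$ of separated alternatives with probability $\beta$ under FDR control, as $\alpha$, $k/m$, and $n/m$ tend to zero. The function $\Lambda$ is defined in (\ref{eq:Lambda}).}\label{tab:main}
\end{table}

Section~\ref{sec:smooth} sets up the problem and treats arbitrary smoothing. Section~\ref{sec:ignition} bounds the possible improvements of smoothed BH and constructs one. Section~\ref{sec:order} treats monotone procedures, and Section~\ref{sec:num} evaluates the finite-sample bounds. The proofs are in the appendices.

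\section{Limits of arbitrary smoothing}\label{sec:smooth}
\subsection{Validity and sensitivity}
Let $\bC=(C_1,\ldots,C_n)$, $\bS=(S_1,\ldots,S_m)$, and $\bP=(P_1,\ldots,P_m)$. Put $N=n+m$ and $m_0=|\cH_0|$, and let $0<\alpha<1$. Throughout, a \emph{model} is a null set $\cH_0$ together with a law under which the $N$ scores are almost surely distinct and
\begin{equation}\label{eq:exch}
 (\bC,\bS_{\cH_0})\text{ is exchangeable conditional on }\bS_{\cH_0^c}.
\end{equation}
A procedure is a possibly randomized map from the scores to a rejection set. It is \emph{valid} if $\FDR\le\alpha$ in every model. It is a \emph{$p$-value procedure} if the conditional law of $\cR$ given the scores depends only on $(\bP,\bC)$. This allows any smoothing intervals determined by $(\bP,\bC)$, any dependence among the auxiliary draws, and any rejection rule in place of BH.

A model is \emph{separated} if every alternative score exceeds all calibration and null scores. Write $T=R-V$ for the number of true discoveries. For $1\le k\le m$ and $\rho,\beta\in(0,1]$, a procedure is \emph{$(\rho,\beta)$-sensitive at $k$} if
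\[
 \PP(T\ge\rho k)\ge\beta\quad\text{in every separated model with }k\text{ alternatives}.
\]
It is \emph{$(\rho,\beta)$-sensitive from $k$ on} if it is sensitive at each $k'\in\{k,\ldots,m\}$. The procedure may be tuned to $k$, $\rho$, and $\beta$. Our lower bounds also apply to any power guarantee over a larger family that contains the separated models.

The \emph{lowest node} is $G=\{j:P_j=\delta\}$, and $K=|G|$ is its size. Define
\[
 \mu=\frac{m}{n+1},\qquad h=\frac{\mu}{\alpha},\qquad \gamma=\frac kh=\frac{\alpha(n+1)k}{m}.
\]
Thus $\mu$ is the mean of $K$ under the complete null, and ordinary BH rejects either nothing or at least $h$ hypotheses. Asymptotic statements keep $\rho$ and $\beta$ fixed and refer to sequences with
\begin{equation}\label{eq:regime}
 \alpha\to0,\qquad k/m\to0,\qquad n/m\to0,\qquad\gamma\to\gamma_\infty\in(0,\infty).
\end{equation}
These conditions force $n$, $\mu$, and $k/\mu$ to infinity. A sensitivity requirement has \emph{critical value} $c$ in a class of procedures if, along every such sequence, some valid member eventually meets it when $\gamma_\infty>c$, and eventually none does when $\gamma_\infty<c$.

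\subsection{An exact finite-sample bound}
Put
\begin{equation}\label{eq:F}
 F_a=\binom{N-a}{n}^{-1}\sum_{j=k}^m\binom{N-j-1}{n-1}\Bigl(1-\frac aj\Bigr),\qquad
 F=\max_{0\le a\le k}F_a,\qquad \beta^*=\min\Bigl\{1,\frac\alpha F\Bigr\}.
\end{equation}

\begin{Thm}[Largest detection probability]\label{thm:exact}
Let $n\ge1$ and $1\le k\le m$.
\begin{enumerate}
\item[(i)] If any valid procedure is $(1,\beta)$-sensitive from $k$ on, then $\beta\le\beta^*$.
\item[(ii)] If a valid $p$-value procedure is $(\rho,\beta)$-sensitive from $k$ on for some $\rho>0$, then $\beta\le\beta^*$.
\item[(iii)] The $p$-value procedure that rejects $G$ with probability $\beta^*$ when $K\ge k$, and otherwise rejects nothing, is valid and $(1,\beta^*)$-sensitive from $k$ on.
\end{enumerate}
Moreover, for $k<m$,
\begin{equation}\label{eq:Fbounds}
 \gamma\le\frac\alpha F\le\frac{\alpha(n+1)(k+1)}{m-k}+2\alpha.
\end{equation}
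Under (\ref{eq:regime}), the critical value in both (i) and (ii) is therefore $\beta$.
\end{Thm}

Appendix~\ref{app:exact} gives the proof. Randomization exchanges calibration data for detection probability at an asymptotically linear rate. The answer does not involve $\rho$, so for a $p$-value procedure, finding a few alternatives costs as much as finding all of them.

\subsection{A known number of alternatives}
If $k$ is known exactly, then in a separated model $K-k$ is the number of nulls in the lowest node. A procedure can then decline to reject when this number is large. Define
\[
 H(\beta)=\beta(1-\beta)^{(1-\beta)/\beta}\quad(0<\beta<1),\qquad H(1)=1.
\]

\begin{Thm}[Known number of alternatives]\label{thm:known}
Under (\ref{eq:regime}), $(\rho,\beta)$-sensitivity at $k$ has critical value $H(\beta)$ among $p$-value procedures, for all $\rho,\beta\in(0,1]$.
\end{Thm}

The proof is in Appendix~\ref{app:known}. The ratio $H(\beta)/\beta$ tends to $1/e$ as $\beta\downarrow0$, equals $1/2$ at $\beta=1/2$, and tends to one as $\beta\uparrow1$. Even exact knowledge of $k$ thus leaves the BH constant in place when detection must be nearly certain.

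\section{Optimality of the ignition probability}\label{sec:ignition}
\subsection{Completing the lowest node}
Smoothed BH applies BH to $Q_j=P_j-\delta+\delta U_j$, where the $U_j$ are independent uniforms, independent of the scores. Denote its rejection set by $\cR(\bQ)$. It has $\FDR\le\pi_0\alpha$ in every model \citep[Corollary~1]{df}. For $K$ independent uniforms and $t\in[0,1]$, the identity of \citet{simes} states that $\PP(U_{(r)}\le tr/K\text{ for some }r)=t$. Applied to the lowest node, it gives
\begin{equation}\label{eq:simes}
 \PP\{\cR(\bQ)\ne\emptyset\mid\bC,\bS\}\ge\min\{1,K/h\},
\end{equation}
with equality when $\alpha\le\delta$. \citet{df} observe that the resulting rejection sets are typically small. The next proposition is the version of this observation for our regime.

\begin{Pro}[The BH boundary]\label{prop:bh}
Consider separated models with $k$ alternatives. If $\gamma\ge1$, ordinary and smoothed BH reject every alternative. Under (\ref{eq:regime}) with $\gamma_\infty<1$, both have $R/k\to0$ in probability.
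\end{Pro}

Define \emph{node completion} to reject $\cR(\bQ)\cup G$ if $\cR(\bQ)\ne\emptyset$, and nothing otherwise. It is a $p$-value procedure and does not use $k$.

\begin{Pro}[Node completion]\label{prop:complete}
In every model, node completion has the same FDR as smoothed BH. For every $k$, it is $(1,\min\{1,\gamma\})$-sensitive from $k$ on. If $\alpha\le\delta$, it rejects all $k$ alternatives of a separated model with probability exactly $\gamma+\alpha(1-k/m)$.
\end{Pro}

Both propositions are proved in Appendix~\ref{app:ignition}. By (\ref{eq:Fbounds}), node completion attains the bound of Theorem~\ref{thm:exact} under (\ref{eq:regime}). For $\alpha\le\delta$ it has the same law as the randomized e-BH procedure of \citet{xr} applied to the e-values $(n+1)\ind\{j\in G\}$.

\subsection{The limit of further improvement}
The next bound allows the procedure to use all scores and to know $k$.

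\begin{Thm}[Maximal ignition probability]\label{thm:ignition}
Suppose that a valid procedure either (a) has $\FDR\le\pi_0\alpha$ in every model, or (b) always rejects a superset of $\cR(\bQ)$. If it is $(\rho,\beta)$-sensitive at $k$ for some $\rho>0$, then
\begin{equation}\label{eq:ignition}
 \beta\le\gamma+\alpha(1-k/m).
\end{equation}
For $\alpha\le\delta$, node completion satisfies (a) and (b) and attains equality with $\rho=1$.
\end{Thm}

Appendix~\ref{app:maximal} proves the theorem. When $\alpha\le\delta$, the right side of (\ref{eq:ignition}) is the rejection probability in \citet[Proposition~6]{df}, evaluated at separated alternatives. In that range, no procedure with their $\pi_0\alpha$ guarantee can promise more frequent rejection in separated models. Only the number of rejections can be raised. Part (b) has a counterpart for ordinary $p$-values, where the improvement of \citet{sg} acts only after BH has made a rejection.

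\section{What score order can recover}\label{sec:order}
\subsection{Monotone procedures and checkpoints}
Call a procedure \emph{monotone} if it rejects the $R$ largest test scores and, for every $r$, the probability $\PP(R\ge r\mid\bC,\bS)$ is nondecreasing in $\bS$ in the coordinatewise order. Such a procedure may use the numerical values of the scores. Ordinary BH is monotone. So is the invalid score-ordered allocation of \citet{df}, whose rejection count equals that of smoothed BH.

Let $X$ be a standard exponential variable. For $0<\rho\le1$, define
\begin{equation}\label{eq:Lambda}
 \Lambda(\rho)=\sup_{J\ge0}\ \sup_{0\le x_0\le\cdots\le x_J}\EE\Bigl[\max_{0\le j\le J}\rho^jx_j\ind\{x_j\le X\}\Bigr].
\end{equation}

\begin{Pro}[The constant $\Lambda$]\label{prop:Lambda}
With $x_{-1}=0$,
\begin{equation}\label{eq:Lambdasum}
 \Lambda(\rho)=\sup\Bigl\{\sum_{j=0}^J(\rho^jx_j-\rho^{j-1}x_{j-1})e^{-x_j}:\ J\ge0,\ 0<x_0<\rho x_1<\cdots<\rho^Jx_J\Bigr\}.
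\end{equation}
The function $\Lambda$ is nondecreasing, and $1/e\le\Lambda(\rho)\le w$ whenever $e^{\rho w-1}\le w$. Its limit at zero is $1/e$, and $\Lambda(1)=1$. As $\rho\uparrow1$,
\begin{equation}\label{eq:sqrt}
 1-\Lambda(\rho)\sim I\sqrt{2(1-\rho)},\qquad I=\int_0^\infty\sqrt{1+x}\,e^{-x}\,dx=1.3789\ldots.
\end{equation}
\end{Pro}

Set $r_0=k$ and $r_{j+1}=\lfloor r_j/\rho\rfloor+1$. The \emph{checkpoint rule} finds the largest $r_j\le K$ and rejects the $r_j$ largest test scores. It rejects nothing if $K<k$.

\begin{Pro}[Checkpoint rule]\label{prop:check}
The checkpoint rule is monotone and $(\rho,1)$-sensitive from $k$ on. In every model,
\begin{equation}\label{eq:check}
 \FDR\le\frac{\Lambda(\rho)}{k}\Bigl(\frac mn+\frac12\Bigr).
\end{equation}
\end{Pro}

Appendices~\ref{app:Lambda} and~\ref{app:check} prove these propositions. The gain comes from stopping short of the largest calibration score. A run of nulls is counted only if the whole run, up to the next checkpoint, is free of calibration scores.

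\subsection{A matching lower bound}
\begin{Thm}[Calibration requirement of monotone procedures]\label{thm:monotone}
Under (\ref{eq:regime}), $(\rho,\beta)$-sensitivity from $k$ on has critical value $\beta\Lambda(\rho)$ among monotone procedures, for all $\rho,\beta\in(0,1]$. It is attained by running the checkpoint rule with probability $\beta$. The lower bound holds even if FDR control is required only for independent continuous scores.
\end{Thm}

The proof, in Appendix~\ref{app:monotone}, alternates thin layers of nulls with geometrically growing layers of alternatives. When no calibration score falls in the first few layers, the data are at least as favorable as in a separated model. Sensitivity and monotonicity then force the procedure to reject a fraction $\rho$ of these layers. The layer sizes are chosen so that this fraction includes the last of their null layers.

\begin{Coro}[Full power]\label{cor:full}
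Assume (\ref{eq:regime}), and consider valid procedures that are $p$-value procedures or are monotone. If $\EE[T/k']\to1$ uniformly over separated models with $k'\ge k$ alternatives, then $\gamma_\infty\ge1$.
\end{Coro}

Indeed, Markov's inequality makes such procedures eventually $(\rho,\beta)$-sensitive from $k$ on, for any $\rho,\beta<1$. Theorems~\ref{thm:exact} and~\ref{thm:monotone} give $\gamma_\infty\ge\beta\Lambda(\rho)$, and we let $\rho,\beta\uparrow1$.

\begin{remark}[A single checkpoint]\label{rem:single}
With only the checkpoint $r_0=k$, the proof of (\ref{eq:check}) gives the constant $\max_xxe^{-x}=1/e$ in place of $\Lambda(\rho)$. This calculation is classical. It is the average outgoing quality limit of a zero-acceptance sampling plan \citep{dr}, and \citet{vovk} uses it to obtain single $p$-values below the conformal floor for i.i.d.\ data. The single-checkpoint rule finds all separated alternatives when there are exactly $k$. Hence the words ``from $k$ on'' cannot be dropped from Theorems~\ref{thm:exact}(i) and~\ref{thm:monotone}, and Theorem~\ref{thm:known} does not extend to all procedures.
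\end{remark}

\section{Numerical illustration}\label{sec:num}
Take $m=10^5$, $k=1000$, and $\alpha=0.05$. Table~\ref{tab:num} evaluates the finite-sample results for $\beta=1$. It uses $\Lambda(0.9)\le0.68$ and $\Lambda(0.5)\le0.47$, which follow from Proposition~\ref{prop:Lambda}. No simulation is involved.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Procedure & $\rho$ & Calibration size & Source\\
\midrule
Ordinary BH & $1$ & $1999$ suffices & Proposition~\ref{prop:bh}\\
Any valid procedure & $1$ & at least $1780$ & (\ref{eq:Fbounds})\\
Any valid $p$-value procedure & any & at least $1780$ & (\ref{eq:Fbounds})\\
Checkpoint rule & $0.9$ & $1370$ suffices & (\ref{eq:check})\\
Checkpoint rule & $0.5$ & $945$ suffices & (\ref{eq:check})\\
\bottomrule
\end{tabular}
\caption{Calibration sizes for validity together with $(\rho,1)$-sensitivity from $k$ on.}\label{tab:num}
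\end{table}

At $n=999$ we have $\gamma=1/2$. Node completion then finds all $1000$ separated alternatives with probability at least $0.5$. By Theorem~\ref{thm:ignition}, no valid improvement of smoothed BH can guarantee even one true discovery with probability $0.55$.

\section{Discussion}
The two classes save calibration data in different ways. Randomization lowers the requirement by accepting a chance of finding nothing. Score order lowers it by giving up some alternatives, and no auxiliary randomness is needed. By (\ref{eq:sqrt}), giving up a small fraction $\eta$ of the alternatives saves a fraction of about $1.95\sqrt\eta$ of the calibration sample. Under (\ref{eq:regime}), both savings vanish at full power.

The results have several limits. Theorem~\ref{thm:known} and the lower bound of Theorem~\ref{thm:monotone} are asymptotic and require $\alpha\to0$. For $\rho<1$, Theorem~\ref{thm:monotone} makes no claim about nonmonotone procedures. The checkpoint rule serves to show sharpness. It rejects only inside the lowest node, so BH can be much more powerful when nulls and alternatives overlap. The exact monotone requirement at fixed $\alpha$, and its analogue for overlapping alternatives, are not determined here.

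\appendix
\section{Procedures based on conformal $p$-values}
\subsection{The lowest node and a nested family of models}\label{app:prelim}
Let $Y=|G\cap\cH_0|$. Let $\mathcal W$ consist of the alternative scores and the unordered set of calibration and null scores. By (\ref{eq:exch}), given $\mathcal W$, the calibration scores form a uniformly chosen $n$-subset of that set. Therefore, for $0\le y\le m_0$,
\begin{equation}\label{eq:Y}
 \PP(Y\ge y\mid\mathcal W)=\frac{\binom{n+m_0-y}{n}}{\binom{n+m_0}{n}}
 =\prod_{i=1}^n\Bigl(1-\frac{y}{m_0+i}\Bigr)=\prod_{i=0}^{y-1}\frac{m_0-i}{n+m_0-i}.
\end{equation}
This beta-binomial law is stochastically increasing in $m_0$, and
\[
 \EE Y=\frac{m_0}{n+1},\qquad \EE[Y(Y-1)]=\frac{2m_0(m_0-1)}{(n+1)(n+2)}\le2(\EE Y)^2.
\]
Under (\ref{eq:regime}) with $m_0/m\to1$, the first product in (\ref{eq:Y}) shows that $Y/\mu$ converges in law to the standard exponential variable $X$.

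Fix numbers $z_1>\cdots>z_N$. Under $\PP_0$, assign them to the $N$ coordinates by a uniformly random permutation, and let all hypotheses be null. For $1\le a\le m$, let $\PP_a$ be $\PP_0$ conditioned on $K\ge a$, and declare the holders of $z_1,\ldots,z_a$ to be the alternatives. Given their indices, this is a separated model. Validity and sensitivity therefore apply to $\PP_a$ by averaging. Write $\FDR_a$ for the FDR under $\PP_a$. For $a\le j\le m$,
\begin{equation}\label{eq:nested}
 \PP_a(\,\cdot\mid K\ge j)=\PP_j\ \text{ as laws of the scores},\qquad
 \PP_a(K=j)=\binom{N-j-1}{n-1}\Big/\binom{N-a}{n}.
\end{equation}
In particular, $F_a=\EE_a[(1-a/K)\ind\{K\ge k\}]$ for $a\le k$.

Under $\PP_a$, given $(\bP,\bC)$, the values $z_1,\ldots,z_K$ are assigned uniformly to the members of $G$. Each member is thus null with conditional probability $1-a/K$, and every other hypothesis is null. The output of a $p$-value procedure is conditionally independent of this assignment. For such a procedure and $a\le k$, it follows that
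\begin{equation}\label{eq:pvalue}
 \FDR_a\ge\EE_a\bigl[(1-a/K)\ind\{K\ge k,\ R>0\}\bigr].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\begin{proof}
Fix $0\le a\le k$. Put $d_k=1-a/k$ and $d_j=a/(j-1)-a/j$ for $k<j\le m$. These numbers are nonnegative, and $\sum_{j=k}^rd_j=1-a/r$. Hence $F_a=\sum_{j=k}^md_j\PP_a(K\ge j)$.

(i) There are only $a$ alternatives under $\PP_a$, so $\FDP\ge1-a/R$ whenever $R\ge k$. Sensitivity at $j$ with $\rho=1$ gives $\PP_j(R\ge j)\ge\beta$. By (\ref{eq:nested}),
\[
 \alpha\ge\FDR_a\ge\sum_{j=k}^md_j\PP_a(R\ge j)\ge\sum_{j=k}^md_j\PP_a(K\ge j)\PP_j(R\ge j)\ge\beta F_a.
\]
Maximizing over $a$ gives $\beta\le\beta^*$.

(ii) Sensitivity at $j$ gives $\PP_j(R>0)\ge\beta$. By (\ref{eq:pvalue}) and (\ref{eq:nested}),
\[
 \alpha\ge\sum_{j=k}^md_j\PP_a(K\ge j)\PP_j(R>0)\ge\beta F_a,
\]
and we again maximize over $a$.

(iii) In a separated model all alternatives lie in $G$, which gives sensitivity. For validity, take any model and condition on $\mathcal W$. Let $a$ be the number of alternatives among the $k$ largest of the $N$ scores. Then $K\ge k$ if and only if $Y\ge k-a$, and in that case $K\ge a+Y$. The conditional FDR is therefore at most
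\[
 \beta^*\,\EE\Bigl[\frac{Y}{a+Y}\ind\{Y\ge k-a\}\Bigm|\mathcal W\Bigr].
\]
The integrand is nondecreasing in $Y$, and $m_0\le m-a$. The expectation is thus at most its value at $m_0=m-a$, which is $F_a$. Since $\beta^*F_a\le\alpha$, the rule is valid.

The same expression shows that $F_a\le\mu/k$, which is the first inequality in (\ref{eq:Fbounds}). For the second, take $a=k$ and put $\mu_0=(m-k)/(n+1)$. The Cauchy--Schwarz inequality gives
\[
 F\ge\EE_k\Bigl[\frac{Y}{k+Y}\Bigr]\ge\frac{(\EE_kY)^2}{\EE_k[Y(k+Y)]}\ge\frac{\mu_0}{k+1+2\mu_0}.
\]
Both sides of (\ref{eq:Fbounds}) tend to $\gamma_\infty$ under (\ref{eq:regime}), which identifies the critical value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}
\begin{proof}
Let $g(u)=ue^{-u}$. For $s>0$ and $b=1-e^{-s}$,
\begin{equation}\label{eq:f}
 f(s):=\max_{x\ge0}\int_x^{x+s}g(u)\,du=\max_{x\ge0}e^{-x}\{b(1+x)-s(1-b)\}=H(b),
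\end{equation}
with maximizer $x=s(1-b)/b$. Since $g$ is unimodal, every interval contains a subinterval of any given smaller length on which the average of $g$ is at least as large. Hence $f(s)/s$ is nonincreasing. Assume first that $\beta<1$, and put $s=-\log(1-\beta)$.

\emph{Necessity.} Suppose valid sensitive procedures exist along a subsequence. Fix $x\ge0$ and take $a=k-\lfloor x\mu\rfloor$, which is eventually nonnegative. Put $Z=(k/\mu)(1-a/K)$. Multiplying (\ref{eq:pvalue}) by $k/\mu$ and using (\ref{eq:nested}) gives
\[
 \gamma\ge\PP_a(K\ge k)\,\EE_k[Z\ind\{R>0\}].
\]
By (\ref{eq:Y}), the first factor tends to $e^{-x}$. Under $\PP_k$ we have $K=k+Y$, so $Z$ is nonnegative and converges in law to $x+X$. Also,
\[
 Z\ind\{R>0\}\ge(x+s)\ind\{R>0\}-(x+s-Z)_+.
\]
Since $\PP_k(R>0)\ge\beta$ and $\EE(s-X)_+=s-\beta$, we obtain $\gamma_\infty\ge e^{-x}\{\beta(1+x)-s(1-\beta)\}$. By (\ref{eq:f}), $\gamma_\infty\ge H(\beta)$.

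\emph{Sufficiency.} If $\gamma_\infty>f(s)$, choose $s'>s$ with $\gamma_\infty>f(s')$, and put $d=\lceil s'\mu\rceil$. Reject $G$ if $k\le K<k+d$, and reject nothing otherwise. In a separated model with $k$ alternatives, all are rejected with probability $\PP(Y<d)\to1-e^{-s'}>\beta$.

For validity, take any model with $m_0\ge1$, condition on $\mathcal W$, and define $a$ as in the proof of Theorem~\ref{thm:exact}(iii). Put $v=k-a$. Rejection implies $v\le Y<v+d$ and $\FDP\le Y/k$. With $\theta=(n-1)/(n+m_0-1)$, we have for $0\le y\le m_0$
\[
 \PP(Y=y\mid\mathcal W)=\frac{n}{n+m_0}\prod_{i=1}^{n-1}\Bigl(1-\frac y{m_0+i}\Bigr)\le\frac{n}{n-1}\theta e^{-\theta y}.
\]
The total decrease of $g$ on $[0,\infty)$ is $1/e$. Comparing the sum with an integral therefore gives
\[
 k\,\EE[\FDP\mid\mathcal W]\le\frac n{n-1}\sum_{y=v}^{v+d-1}g(\theta y)\le\frac n{n-1}\Bigl\{\frac1e+\frac{f(\theta d)}{\theta}\Bigr\}.
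\]
The right side is nonincreasing in $\theta$, and $\theta\ge(n-1)/(N-1)\sim1/\mu$. Uniformly over models,
\[
 \FDR\le\{f(s')+o(1)\}\frac\mu k=\{f(s')+o(1)\}\frac\alpha\gamma,
\]
which is eventually below $\alpha$.

For $\beta=1$, necessity follows by letting $\beta\uparrow1$, and sufficiency follows from Theorem~\ref{thm:exact}.
\end{proof}

\section{Smoothed BH and its improvements}\label{app:ignition}
\subsection{Proof of Proposition~\ref{prop:bh}}
\begin{proof}
If $\gamma\ge1$, then $K\ge h$, so $\delta\le\alpha K/m$ and both procedures reject all of $G$.

Now let $\gamma_\infty<1$. Since $Q_j\le P_j$, it suffices to treat smoothed BH. For $1\le b\le n+1$, let $Y_b$ count the nulls with $P_j\le b\delta$. The increments of $(Y_b)$ are exchangeable, so $Y_b/b$ is a reverse martingale with mean at most $\mu=\alpha h$. By the maximal inequality, with probability at least $1-2\alpha/(1-\gamma)$,
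\[
 Y_b\le b(1-\gamma)h/2\quad\text{for all }b.
\]
On this event, $K\le(1+\gamma)h/2$, and $k+Y_b\le(b-1)h$ for $b\ge2$. A hypothesis with $P_j=b\delta$ and $b\ge2$ then has rank at most $(b-1)h$. Its BH threshold is at most $(b-1)\delta<Q_j$, so only members of $G$ are rejected.

It follows that $R$ of the $K$ uniforms in $G$ are at most $R/h$. If $\Delta$ is the Kolmogorov distance between their empirical law and $\Unif(0,1)$, then $R/K-R/h\le\Delta$. Hence $R/k\le2\Delta/\{\gamma(1-\gamma)\}$. Finally, $\Delta\to0$ in probability because $K\ge k\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:complete}}
\begin{proof}
Condition on the scores. If $\cR(\bQ)$ contains an index outside $G$, it contains all of $G$. The two procedures can thus differ only when $\emptyset\ne\cR(\bQ)\subseteq G$. Permuting the uniforms within $G$ preserves this event and permutes the rejected set. Given the event and $|\cR(\bQ)|$, the set $\cR(\bQ)$ is therefore a uniform subset of $G$. Its expected FDP is $Y/K$, which is the FDP of $G$. This proves equality of the FDRs.

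In a separated model with $k'\ge k$ alternatives, all are rejected whenever $\cR(\bQ)\ne\emptyset$. Since $K\ge k$, (\ref{eq:simes}) gives the sensitivity. If $\alpha\le\delta$, then $K\le m\le h$ and (\ref{eq:simes}) is an equality. With $k$ alternatives, the probability is $(k+\EE Y)/h=\gamma+\alpha(1-k/m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ignition}}\label{app:maximal}
\begin{proof}
It suffices to bound $\PP_k(R>0)$, and we may assume $\gamma\le1$.

(a) Draw scores from $\PP_k$ and pick one of the $k$ alternative indices, $i$, uniformly. Permute the $n+1$ values $(\bC,S_i)$ uniformly, and declare $i$ to be the only null. Given $i$, this is a model with $\pi_0=1/m$. With probability $\delta$ the permutation fixes the test coordinate. In that case the scores still have law $\PP_k$, and $i$ is uniform among the original alternatives. Thus
\[
 \frac\alpha m\ge\frac\delta k\,\EE_k\Bigl[\frac{T}{R\vee1}\Bigr],
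\]
so $\EE_k[T/(R\vee1)]\le\gamma$. Adding $\FDR_k\le\alpha(1-k/m)$ gives (\ref{eq:ignition}).

(b) Under $\PP_0$ every rejection is false. By (\ref{eq:simes}), (\ref{eq:nested}), and $k\le h$,
\[
 \EE_0[K/h]=\alpha\ge\PP_0(R>0)\ge\EE_0[(K/h)\ind\{K<k\}]+\PP_0(K\ge k)\PP_k(R>0).
\]
Hence $\PP_k(R>0)\le\EE_0[K/h\mid K\ge k]=\EE_k[K/h]=\gamma+\alpha(1-k/m)$.

The equality statement follows from Proposition~\ref{prop:complete}.
\end{proof}

\section{Monotone procedures}
\subsection{Proof of Proposition~\ref{prop:Lambda}}\label{app:Lambda}
\begin{proof}
Suppose that a term $\rho^jx_j$ in (\ref{eq:Lambda}) is zero or does not exceed some earlier term. Deleting it leaves the maximum unchanged, and renumbering the later terms can only increase their weights. After finitely many deletions, the terms $\rho^jx_j$ are positive and strictly increasing. The maximum then equals $\sum_j(\rho^jx_j-\rho^{j-1}x_{j-1})\ind\{x_j\le X\}$, which proves (\ref{eq:Lambdasum}).

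Monotonicity and $\Lambda\le\EE X=1$ follow from (\ref{eq:Lambda}). Taking $J=0$ and $x_0=1$ gives $\Lambda\ge1/e$. In (\ref{eq:Lambdasum}), put $t_j=x_j-x_{j-1}/\rho>0$. Then $x_j\ge t_0+\cdots+t_j$, so the sum is at most $\sum_j\rho^jt_je^{-(t_0+\cdots+t_j)}$. If $e^{\rho w-1}\le w$, then $e^{-t}(t+\rho w)\le w$ for all $t\ge0$, and backward induction on $j$ bounds this sum by $w$. The choice $w=e^{\rho-1}$ gives the limit $1/e$ at zero.

To prove (\ref{eq:sqrt}), put $s=\log(1/\rho)$. For an increasing sequence $(x_j)$, let $\ell(x)$ be the largest $x_j\le x$, or zero if there is none. Let $\nu(x)=\#\{j\ge1:x_j\le x\}$, and define
\[
 L=1-\EE[\rho^{\nu(X)}\ell(X)]=\EE[X-\ell(X)]+\EE[(1-e^{-s\nu(X)})\ell(X)].
\]
By (\ref{eq:Lambda}) and (\ref{eq:Lambdasum}), $1-\Lambda(\rho)$ is the infimum of $L$ over finite increasing sequences.

For the upper bound, take $x_j=(1+j\sqrt{s/2})^2-1$ for all $j\ge0$. An infinite sequence is allowed by dominated convergence. The gap following $x_j$ is $\sqrt{2s(1+x_j)}+s/2$. Because the exponential density decreases,
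\[
 \EE[X-\ell(X)]\le\tfrac12I\sqrt{2s}+s/4.
\]
Also $\nu(x)\le\sqrt{2/s}\,(\sqrt{1+x}-1)$. The second term of $L$ is therefore at most $\sqrt{2s}\,\EE[X(\sqrt{1+X}-1)]$, which equals $\tfrac12I\sqrt{2s}$ by integration by parts. Thus $1-\Lambda(\rho)\le I\sqrt{2s}+s/4$, and in particular $\Lambda(1)=1$.

For the lower bound, let $s\to0$ and consider sequences with $L=O(\sqrt s)$. Fix $A>0$. A subinterval of $[0,A]$ of length $\Delta$ that contains no $x_j$ contributes at least $e^{-A}\Delta^2/2$ to $L$. Hence $\ell(x)\to x$ uniformly on $[0,A]$. Next, $L\ge(1-e^{-s\nu(A)})\ell(A)e^{-A}$ gives $s\nu(A)\to0$. With $\Delta_j=x_j-x_{j-1}$, it follows that
\begin{align*}
 L&\ge(1-o(1))\sum_{j=1}^{\nu(A)}\Bigl\{\frac{e^{-x_j}\Delta_j^2}{2}+s\int_{x_j}^A\ell(y)e^{-y}\,dy\Bigr\}\\
 &\ge(1-o(1))\sqrt{2s}\sum_{j=1}^{\nu(A)}\Delta_j\Bigl\{e^{-x_j}\int_{x_j}^A\ell(y)e^{-y}\,dy\Bigr\}^{1/2},
\end{align*}
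by the inequality of arithmetic and geometric means. The last sum converges to
\[
 \int_0^A\Bigl\{e^{-x}\int_x^Aye^{-y}\,dy\Bigr\}^{1/2}dx,
\]
which increases to $I$ as $A\to\infty$. Since $s\sim1-\rho$, (\ref{eq:sqrt}) follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:check}}\label{app:check}
\begin{proof}
The count $K$ is nondecreasing in $\bS$, so the rule is monotone. If $r_j\le K<r_{j+1}$, then $K\le r_j/\rho$ and hence $R\ge\rho K$. In a separated model with $k'\ge k$ alternatives, $K\ge k'$, so $T=\min\{R,k'\}\ge\rho k'$.

In an arbitrary model, condition on $\mathcal W$. For each checkpoint $r_j\le m$, let $v_j$ count the calibration and null scores among the $r_j$ largest of the $N$ scores. The $v_j$ are nondecreasing and are determined by $\mathcal W$. If $R=r_j$, these $r_j$ scores are all test scores. Then $Y\ge v_j$ and $\FDP=v_j/r_j$. Since $r_j\ge k\rho^{-j}$,
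\[
 k\FDP\le\max_j\rho^jv_j\ind\{v_j\le Y\}.
\]
Put $\lambda=1/\log(1+n/m)$, which is at most $m/n+1/2$. The last product in (\ref{eq:Y}) is at most $e^{-y/\lambda}$, so $Y$ is stochastically dominated by $\lambda X$ given $\mathcal W$. The displayed maximum is nondecreasing in $Y$. Taking $x_j=v_j/\lambda$ in (\ref{eq:Lambda}) bounds its conditional mean by $\lambda\Lambda(\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}\label{app:monotone}
\begin{proof}
Run the checkpoint rule with probability $\beta$, and otherwise reject nothing. This procedure is monotone and $(\rho,\beta)$-sensitive from $k$ on. By (\ref{eq:check}), its FDR is at most $(1+o(1))\alpha\beta\Lambda(\rho)/\gamma$ in every model. It is eventually valid if $\gamma_\infty>\beta\Lambda(\rho)$.

Conversely, suppose that along a subsequence there are monotone procedures that are $(\rho,\beta)$-sensitive from $k$ on and control FDR for independent continuous scores.

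\emph{The model.} Fix a sequence $x_0,\ldots,x_J$ admitted in (\ref{eq:Lambdasum}). Choose $\sigma\in(0,\rho)$ so close to $\rho$ that $w_j=\sigma^jx_j$ is strictly increasing, and put $w_{-1}=0$. Choose $\varepsilon>0$ smaller than every gap $x_{j+1}-x_j$. Define
\[
 u_j=\frac{x_j}n,\qquad u_j'=\frac{x_j+\varepsilon}{n},\qquad k_j=\lceil k\sigma^{-j}\rceil,\qquad k_{-1}=0.
\]
Eventually $u_J'<1$, and $k_J=o(m)$. Let $\phi_i$ be the identity on $[0,u_i]$ and map $[u_i,1]$ affinely and increasingly onto $[u_i,u_i']$. Then $\phi_i(t)\le t$.

Attach an independent $\Unif(0,1)$ variable $\xi$ to each of the $N$ coordinates. Calibration and null scores equal $-\xi$. For $0\le i\le J$, layer $i$ consists of $k_i-k_{i-1}$ alternatives with scores $-\phi_i(\xi)$. The remaining $m-k_J$ hypotheses are null. All scores are independent and continuous. We call the negative of a score its \emph{location}, so the procedure rejects the smallest test locations.

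\emph{Forced rejections.} Fix $j$. Let $E_j$ be the event that all calibration locations exceed $u_j'$. Let $D_j$ be the set of test indices with location at most $u_j'$. It contains layers $0,\ldots,j$, so $|D_j|\ge k_j\ge k$. Any other test index belongs to $D_j$ exactly when its $\xi$ is at most $u_j'$, because $u_j'<u_i$ for $i>j$.

Condition on $E_j$, on $D_j$, and on the scores in $D_j$. The variables $\xi$ of the calibration coordinates and of the tests outside $D_j$ are then i.i.d.\ $\Unif(u_j',1)$. Replace every test score outside $D_j$ by $-\xi$. This can only lower test scores, and the modified data follow a separated model with alternative set $D_j$. On the modified data, the procedure makes at least $\rho k_j$ rejections with conditional probability at least $\beta$. By monotonicity, the same holds on the original data. Therefore
\begin{equation}\label{eq:forced}
 \PP(R\ge\rho k_j)\ge\beta\,\PP(E_j)=\beta(1-u_j')^n\longrightarrow\beta e^{-x_j-\varepsilon}.
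\end{equation}

\emph{Their cost.} Let $W_i$ count the nulls with location at most $u_i$, and let $Z$ count all test indices with $\xi\le u_J$. These counts are binomial, and Chebyshev's inequality gives $W_i/\mu\to x_i$ and $Z/\mu\to x_J$ in probability. In particular, $W_i/k$ and $Z/k$ tend to zero in probability.

At most $k_{i-1}+Z$ test locations lie in $[0,u_i]$. Since $\sigma<\rho$, each ratio $(\rho k_j-k_{j-1})/k$ has a positive limit. Hence, for any fixed $\eta\in(0,1)$, with probability tending to one,
\begin{equation}\label{eq:good}
 k_{i-1}+Z<\rho k_i\quad\text{and}\quad\frac{W_i}{W_i+k_i+Z}\ge(1-\eta)\frac\mu kw_i\qquad\text{for all }0\le i\le J.
\end{equation}
Suppose that (\ref{eq:good}) holds and $R\ge\rho k_j$. The largest rejected location then exceeds $u_j$. Let $i\ge j$ be the largest index for which it exceeds $u_i$. At least $W_i$ nulls are rejected. At most $k_i+Z$ alternatives are rejected: for $i<J$ all rejected locations are at most $u_{i+1}$, and for $i=J$ there are only $k_J$ alternatives. Consequently,
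\[
 \FDP\ge(1-\eta)\frac\mu kw_i\ge(1-\eta)\frac\mu kw_j.
\]
Applying this to the largest $j$ with $R\ge\rho k_j$ shows that, on (\ref{eq:good}),
\[
 \frac k\mu\FDP\ge(1-\eta)\sum_{j=0}^J(w_j-w_{j-1})\ind\{R\ge\rho k_j\}.
\]
The right side is bounded, so the complement of (\ref{eq:good}) changes its expectation by $o(1)$. Since $\FDR\le\alpha$ and $\alpha k/\mu=\gamma$, (\ref{eq:forced}) gives
\[
 \gamma_\infty\ge(1-\eta)\beta\sum_{j=0}^J(\sigma^jx_j-\sigma^{j-1}x_{j-1})e^{-x_j-\varepsilon}.
\]
Let $\eta,\varepsilon\downarrow0$ and $\sigma\uparrow\rho$, and take the supremum in (\ref{eq:Lambdasum}). This proves $\gamma_\infty\ge\beta\Lambda(\rho)$.
\end{proof}

\end{document}
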